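# High-Accuracy Coarse Correlated Equilibria of General Games in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We show that an $\epsilon$-coarse correlated equilibrium of a normal-form game with $n$ action profiles and at most $A$ actions per player can be computed in expected time $(n+A^3)\operatorname{polylog}(n/\epsilon)$. For three or more players with $A$ actions each, this is nearly linear in the size of the game. Earlier bounds either depend polynomially on $1/\epsilon$ or lose a polynomial factor in $A$. A query lower bound shows that our running time is optimal at high accuracy, up to logarithmic factors.

The algorithm carries the snapshot technique of variance reduction from no-regret learning to a cutting-plane method. Violated constraints are found by importance sampling relative to the snapshot. We prove that the iterates move so little that maintaining the snapshot costs only polylogarithmically many passes over the game.

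## 1 INTRODUCTION

Does it take much longer to find an equilibrium of a game than to read the game? We study this question for coarse correlated equilibrium (CCE), the solution concept reached by no-regret learning. With $N$ players and $A$ actions each, a loss table has $A^N$ entries, and computing one expected loss vector takes time $\mathrm{Cost}=\Theta(A^N)$. Optimistic learning reaches an $\epsilon$-CCE after about $1/\epsilon$ such computations (SALS15; DFG21; LFO26; SP26).

Zhou, Kong and Li (ZKL23) lower this expense by variance reduction, building on work for zero-sum games (CJST19; AM22). They compute exact losses only at occasional snapshots and use a Monte-Carlo estimator in between. Their running time is still polynomial in $1/\epsilon$. Moreover, plain sampling already beats $\mathrm{Cost}$ when $\epsilon\gg A^{-(N-1)/2}$. For explicitly given games, the benefit of variance reduction must therefore come at very small $\epsilon$, where one would want a logarithmic dependence.

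Linear programming gives a logarithmic dependence on $1/\epsilon$, at the price of a factor polynomial in $A$. For two players, removing this factor would solve dense zero-sum games in nearly linear time. We show that from three players on, it can be removed.

**Contributions.** Our main result, Theorem 2, computes a strong $\epsilon$-CCE in expected time $(n+A^3)\operatorname{polylog}(n/\epsilon)$. It needs no monotonicity, margin or condition number, and its output is always correct. For $N\ge3$ players with $A$ actions each, the time is $\tilde O(A^N)$, although the usual linear program for CCE has about $NA^{N+1}$ nonzero coefficients. Theorem 3 shows that $\Omega(A^N/N)$ queries are necessary when $\epsilon$ is inverse polynomial in the size of the game.

There are two technical ingredients. The first is a movement bound for an analytic-center cutting-plane method. Over its $\tilde O(A)$ steps, a coordinatewise approximation of the query point needs only $\tilde O(A)$ coordinate updates *in total*. The second is a sampler that uses this approximation to find a violated constraint in time $\tilde O(n/A+A^2)$, even if only one of the $n$ constraints is violated.

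Sections 2 and 3 cover earlier work and definitions. Section 4 gives the cutting-plane method and Section 5 the sampler. Section 6 combines them and states the lower bound. Deferred proofs are in the appendices.

## 2 RELATED WORK

**Comparisons to existing algorithms.** Table 1 lists the best bounds known to us. The method of Papadimitriou and Roughgarden (PR08; JLB15), run with a modern cutting-plane algorithm (LSW15; JLSW20), makes $\tilde O(A)$ passes over the tables. The solver of (BLSS20) is nearly linear in the size of the constraint matrix, which is $A$ times the size of the game. Path following (LS14) takes $\tilde O(\sqrt A)$ iterations, and the table charges it only one pass per iteration.

| Method | Time for a strong $\epsilon$-CCE |
|---|---|
| Optimistic learning (DFG21; LFO26; SP26) | $\tilde O(A^N/\epsilon)$ |
| Learning from sampled play (GR16; HN18) | $\tilde O(A/\epsilon^2)$ |
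| Variance reduction (ZKL23) | $\tilde O(A^N+A^{2(N+1)/3}/\epsilon^{4/3})$ |
| Variance reduction, weak CCE only (ZKL23) | $\tilde O(A^N+A^{(N+1)/2}/\epsilon)$ |
| Cutting planes (PR08; JLSW20), tall LP (BLSS20) | $\tilde O(A^{N+1})$ |
| Path following (LS14), at one pass per iteration | $\tilde O(A^{N+1/2})$ |
| **Theorem 2** | $\tilde O(A^N)$ |
| **Theorem 3**, for $\epsilon\le A^{-8N}$ | $\Omega(A^N/N)$ |

Table 1: Explicit games with $N\ge3$ players and $A$ actions each. $\tilde O$ hides polynomials in $\log(A^N/\epsilon)$.

**Variance reduction and sketching.** The sampling distributions in (CJST19; ZKL23) depend on the difference between the iterate and the snapshot. Ours depends on the losses themselves, and is a form of $\ell_1$-sampling (MW10) built from Indyk's Cauchy sketches (Ind06). As in (BLSS20), exact evaluation of a few candidates hides the randomness of the sketch from the optimization method. The new point is that the product structure of a game makes the sketch cheap to update and to query.

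**Cutting planes and lazy updates.** Our rules for inserting and deleting cuts, and the bound on the number of steps, follow Atkinson and Vaidya (AV95). We give full proofs because the movement bound uses the same potential. The lazy update rule and the inverse maintenance are standard in interior-point methods (CLS19; LV21). The movement of centers of nested convex bodies is studied in (ABC+19), for a fixed norm. We need to count multiplicative changes of single coordinates.

**Query lower bounds.** Hart and Nisan (HN18) prove a $2^{\Omega(N)}$ bound for exponentially accurate equilibria of binary-action games, counting the support of the output as part of the cost. Theorem 3 adapts their encoding of flows as losses.

## 3 PRELIMINARY

**Notation.** Inequalities between vectors are coordinatewise. For a positive definite matrix $H$, let $\|v\|_H=\sqrt{v^\top Hv}$. Time is the number of unit-cost operations on real numbers, including square roots, logarithms and random draws. We use that $k\times k$ matrices can be multiplied and inverted in time $O(k^{2.5})$ (CW90).

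**Basics of game.** There are $N\ge2$ players. Player $i$ has an action set $\mathcal A_i$ of size $A_i\ge2$ and a loss table $F_i:\mathcal A\to[0,1]$, where $\mathcal A=\prod_i\mathcal A_i$. Put $n=|\mathcal A|$ and $d=\sum_iA_i$, and assume $A_1=A:=\max_iA_i$. For $\epsilon\in(0,1)$, the notation $\tilde O$ hides a fixed polynomial in $\log(n/\epsilon)$. Since $N\le\log_2n$, it also hides polynomials in $N$.

**Coarse correlated equilibrium.** The regret vector $r(a)\in[-1,1]^d$ of a profile $a$ has coordinates
$$r_{i,b}(a)=F_i(a)-F_i(b,a_{-i}),\qquad b\in\mathcal A_i .$$

**Definition 1** (ZKL23). *A distribution $\zeta$ on $\mathcal A$ is a strong $\epsilon$-CCE if $\mathbb E_\zeta[r(a)]\le\epsilon\mathbf 1$. It is a weak $\epsilon$-CCE if $\sum_i\max_b\mathbb E_\zeta[r_{i,b}(a)]\le\epsilon$.*

A strong $(\epsilon/N)$-CCE is a weak $\epsilon$-CCE, so our upper bounds cover both notions.

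**Connection between dual vectors and product strategies.** For $\lambda\in\mathbb R^d_{>0}$ with blocks $\lambda_1,\dots,\lambda_N$, define
$$S_\lambda(a)=\langle\lambda,r(a)\rangle,\qquad \Pi_\lambda(a)=\prod_i\lambda_{i,a_i}.$$

**Lemma 1** (HS89; PR08). *For every $\lambda>0$, we have $\sum_a\Pi_\lambda(a)S_\lambda(a)=0$.*

*Proof.* For fixed $i$ and $a_{-i}$, the sum $\sum_{b,b'}\lambda_{i,b}\lambda_{i,b'}\big(F_i(b,a_{-i})-F_i(b',a_{-i})\big)$ vanishes by antisymmetry. Multiply by $\prod_{i'\ne i}\lambda_{i',a_{i'}}$ and sum over $a_{-i}$ and $i$. ∎

In particular, some profile satisfies $S_\lambda(a)\le0$. An *oracle* is a procedure that returns one.

## 4 CUTTING PLANES WITH A SLOWLY CHANGING SNAPSHOT

Give the coordinate $j=(i,b)$ the weight $m_j=\lceil A/A_i\rceil$. All weights equal one when the action sets have equal size. Put $D=\sum_jm_j\le2NA$ and $L=\log(D/\epsilon)$.

**Barrier.** A *cut* $k$ consists of a profile $a^k$, its regret vector $g_k=r(a^k)$, and an offset $\beta_k>0$. Its slack is $s_k(\lambda)=\langle g_k,\lambda\rangle+\beta_k$. It also records its slack $s_k^0$ at insertion and a reference value $\kappa_k\ge s_k^0$. For the set $I$ of active cuts, let
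$$f(\lambda)=\sum_j(\lambda_j-m_j\log\lambda_j)-\sum_{k\in I}\log\frac{s_k(\lambda)}{s_k^0}.$$
Its gradient and Hessian are
$$\nabla f=\mathbf 1-\Big(\frac{m_j}{\lambda_j}\Big)_j-\sum_{k\in I}\frac{g_k}{s_k},\qquad H=\operatorname{diag}\Big(\frac{m_j}{\lambda_j^2}\Big)+\sum_{k\in I}\frac{g_kg_k^\top}{s_k^2}.\tag{1}$$
We call $\lambda$ *centered* if $\|\nabla f(\lambda)\|_\infty\le 1/(100(D+|I|))$.

**Lazy copies.** Let $v^0,v^1,\dots$ be a sequence of at most $2^\ell$ vectors. Its *lazy copy with tolerance $\theta$* starts at $\bar v=v^0$. At time $q\ge1$, it *refreshes* coordinate $j$, by setting $\bar v_j=v_j^q$, if
$$|v_j^q-v_j^{q-2^l}|>\frac{\theta}{2\ell+2}\quad\text{for some } l \text{ such that } 2^l\text{ divides }q.\tag{2}$$

**Lemma 2.** *After time $q$, we have $\|\bar v-v^q\|_\infty\le\theta$.*

*Proof.* The interval since the last refresh of $j$ splits into at most $2\ell+2$ dyadic intervals. None of them triggered equation 2. ∎

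We keep two lazy copies.

- The *snapshot* is the vector $w>0$ such that $\log w$ is the lazy copy, with tolerance $1/(2N)$, of the values of $\log\lambda$ at successive oracle calls.
- The second copy has tolerance $1/3$ and follows $\log\lambda_j$ and $\log s_k$ at every step. The slack of a cut is treated as constant before its insertion and after its deletion. Using these values in equation 1 gives a matrix $\tilde H$, whose inverse we maintain.

Since $e^{2/3}<2$, Lemma 2 gives
$$\tfrac12H\preceq\tilde H\preceq2H.\tag{3}$$
We choose $\ell=O(\log(DL))$ so that $2^\ell$ exceeds the step bound in Theorem 1. The proof of that bound uses the lazy copies only through equation 3, so this choice is not circular.

---

**Algorithm 1** Cutting planes with a snapshot

1. **Initialize:** $\lambda=(m_j)_j$, $I=\emptyset$, and an empty list $\mathcal P$ of profiles.
2. **For** $t=0,1,2,\dots$, perform Lines 3–8.
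3. If $\sum_{k\in I}1/s_k(\lambda)\ge2/\epsilon$, **return** the mixture of the $a^k$ with weights proportional to $1/s_k(\lambda)$.
4. Scan $I$ from oldest to newest. On meeting a cut with $s_k(\lambda)>2\kappa_k$:
   - if $20\|g_k\|_{\tilde H^{-1}}\ge s_k(\lambda)$, set $\kappa_k=s_k(\lambda)$ and continue the scan;
   - otherwise delete $k$ from $I$ and go to Line 8.
5. If some $a\in\mathcal P$ has $S_\lambda(a)\le0$, take the first such $a$. Otherwise update $w$, obtain $a$ from the oracle, and append it to $\mathcal P$.
6. If $r(a)\le\epsilon\mathbf 1$, **return** the point mass at $a$.
7. Insert a new cut $k$ with $a^k=a$, $\kappa_k=s_k^0=20\|g_k\|_{\tilde H^{-1}}$ and $\beta_k=s_k^0-S_\lambda(a)$.
8. Add or remove the term of cut $k$ in $\tilde H$. Repeat $\lambda\leftarrow\lambda-\frac18\tilde H^{-1}\nabla f(\lambda)$ until $\lambda$ is centered. Then update $\tilde H$ by the lazy rule.

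---

**Old profiles come first.** Line 5 calls the oracle only when $\lambda$ satisfies every cut ever inserted, including the deleted ones. The movement bound depends on this rule.

### 4.1 THEORETICAL ANALYSIS

**Theorem 1.** *For any oracle, Algorithm 1 stops after $T=O(DL^2)$ steps and returns a strong $\epsilon$-CCE supported on $O(dL)$ profiles. Outside the oracle it takes time $\tilde O(A^3)$. If coordinate $j$ of the snapshot is refreshed $\mathrm{ref}_j$ times, then*
$$\sum_jm_j\,\mathrm{ref}_j=\tilde O(A).\tag{4}$$

The proof is in Appendix A. Its central step is the following lemma, in which $\lambda^t$ is the iterate at the start of step $t$ and $\psi(x)=x-1-\log x$.

**Lemma 3** (Movement bound). *If $t<t'$ and the oracle is called in step $t'$, then*
$$\sum_jm_j\,\psi\big(\lambda_j^{t'}/\lambda_j^t\big)=O(L)\,(t'-t).$$

Near $x=1$, the function $\psi$ behaves like $\frac12\log^2x$. So the *squared* displacement grows only linearly with the number of steps. The usual triangle inequality gives quadratic growth, which would lead to $A^{3/2}$ in equation 4 and to $\sqrt A$ passes over the game.

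## 5 MONTE-CARLO SAMPLER FOR VIOLATED CONSTRAINTS

Fix $\lambda$ and write $S=S_\lambda$. Sampling from $\Pi_\lambda$ is a poor oracle, because the profiles with $S\le0$ can have probability $1/n$. By Lemma 1, however, they carry half of the measure $\Pi_\lambda|S|$. We sample from $\Pi_w|S|$, which is close enough.

We use the following fact (Ind06). Let $x$ be a fixed vector, and let $\xi^1,\dots,\xi^K$ have independent standard Cauchy entries. For an absolute constant $c_0>0$, with probability at least $1-2e^{-c_0K}$,
$$\|x\|_1\le\sqrt2\operatorname*{median}_{\tau\in[K]}|\langle\xi^\tau,x\rangle|\le2\|x\|_1.\tag{5}$$

**Stored tables.** Write profiles as $(b,c)$ with $b\in\mathcal A_1$ and $c\in\mathcal A_{-1}$. Partition $\mathcal A_{-1}$ into $\lceil n/A^2\rceil$ groups $\Gamma$ of size at most $A$, and let $W(c)=\prod_{i\ge2}w_{i,c_i}$. Draw independent Cauchy variables $\xi_b^\tau$ and $\xi_c^\tau$ for $\tau\in[K]$, and set $\xi_b^0=1$. We store
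$$X_i^\tau(c)=\sum_b\xi_b^\tau w_{1,b}F_i(b,c)\quad(0\le\tau\le K),\qquad Y_\Gamma^\tau=\sum_{c\in\Gamma}\xi_c^\tau W(c)F_1(\cdot,c)\in\mathbb R^A\quad(1\le\tau\le K).$$

**Splitting off the expensive term.** We have $S(b,c)=u(b,c)-y(c)$, where
$$y(c)=\langle\lambda_1,F_1(\cdot,c)\rangle,\qquad u(b,c)=\sum_i\|\lambda_i\|_1F_i(b,c)-\sum_{i\ge2}\sum_{b'\in\mathcal A_i}\lambda_{i,b'}F_i(b,c^{i\to b'}).$$
Here $c^{i\to b'}$ is $c$ with the action of player $i$ replaced by $b'$. Computing all values $y(c)$ would take a full pass. But $y(c)$ does not depend on $b$, so it affects only the mean of $S(\cdot,c)$. We therefore treat the mean and the deviations from it separately.

Let $z_\tau=\sum_b\xi_b^\tau w_{1,b}$ and $U^\tau(c)=\sum_b\xi_b^\tau w_{1,b}u(b,c)$. Define
$$M(c)=\sum_bw_{1,b}S(b,c)=U^0(c)-z_0y(c),$$
$$V(c)=\sum_bw_{1,b}\Big|S(b,c)-\frac{M(c)}{z_0}\Big|,\qquad R(\Gamma)=\sum_{c\in\Gamma}W(c)|M(c)|.$$
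Both $V(c)$ and $R(\Gamma)$ are $\ell_1$-norms. The inner products that equation 5 needs for them are, respectively,
$$U^\tau(c)-\frac{z_\tau}{z_0}U^0(c)\qquad\text{and}\qquad\sum_{c\in\Gamma}\xi_c^\tau W(c)U^0(c)-z_0\langle\lambda_1,Y_\Gamma^\tau\rangle.\tag{6}$$
Let $\hat V(c)$ and $\hat R(\Gamma)$ be the resulting estimates. A call is *accurate* if all of them satisfy equation 5.

---

**Algorithm 2** Sample$(\lambda,w)$

1. Compute all $\hat V(c)$ and $\hat R(\Gamma)$. Set $\hat Z(\Gamma)=\hat R(\Gamma)+\sum_{c\in\Gamma}W(c)\hat V(c)$ and $\hat Z=\sum_\Gamma\hat Z(\Gamma)$.
2. If $\hat Z=0$, **return** a fixed profile. Otherwise repeat the *trial* in Lines 3–6. A trial is abandoned with the probability left over in Line 4 or Line 5.
3. Pick $\Gamma$ with probability $\hat Z(\Gamma)/\hat Z$.
4. Compute $M(c)$ for all $c\in\Gamma$. Pick $c$ with probability $W(c)(\hat V(c)+|M(c)|)/\hat Z(\Gamma)$.
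5. Compute $S(b,c)$ for all $b$. Pick $b$ with probability $w_{1,b}|S(b,c)|/(\hat V(c)+|M(c)|)$.
6. If $S(b,c)<0$, **return** $(b,c)$.

---

**Lemma 4** (Sampler). *Suppose that $\|\log w-\log\lambda\|_\infty\le1/(2N)$.*

1. *The tables can be built in time $O(NKn)$, and updated after a refresh of coordinate $j$ in time $O(NKm_jn/A)$.*
2. *Line 1 takes time $O(NK(n/A+A))$. A trial takes time $O(n/A+NA^2)$.*
3. *In an accurate call, Line 2 returns the fixed profile exactly when $S\equiv0$. Otherwise each trial returns an answer with probability at least $1/24$, and the law of the answer is proportional to $\Pi_w(a)\max(-S(a),0)$.*

*Proof.* (1) The bound for building the tables is immediate. Changing $w_{1,b}$ changes one summand of each $X_i^\tau(c)$, which costs $O(NKn/A)$. For $i\ge2$, changing $w_{i,b}$ changes $W(c)$ for $n/(AA_i)$ values of $c$. Each of these costs $O(KA)$ in the tables $Y$, and $n/A_i\le m_jn/A$.

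(2) By linearity,
$$U^\tau(c)=\sum_i\|\lambda_i\|_1X_i^\tau(c)-\sum_{i\ge2}\sum_{b'}\lambda_{i,b'}X_i^\tau(c^{i\to b'}).$$
The innermost sum does not depend on $c_i$. So for each $\tau$, all values $U^\tau(c)$ take time $O(Nn/A+d)$. Equation 6 then gives the estimates within the stated time. In a trial, Line 4 computes at most $A$ values $y(c)$, and Line 5 computes $A$ inner products of length $d$.

(3) Let $E(c)=\sum_bw_{1,b}|S(b,c)|$. The triangle inequality gives $|M|\le E$, $V\le E+|M|$ and $E\le V+|M|$. Hence
$$E(c)\le V(c)+|M(c)|\le3E(c).$$
In an accurate call, the probabilities in Lines 4 and 5 therefore sum to at most one. Also $Z\le\hat Z\le6Z$, where $Z=\sum_a\Pi_w(a)|S(a)|$. This settles the case $S\equiv0$.

Otherwise, multiplying the three probabilities shows that a trial reaches $a$ with probability exactly $\Pi_w(a)|S(a)|/\hat Z$. Since $e^{-1/2}\le\Pi_w/\Pi_\lambda\le e^{1/2}$, Lemma 1 shows that the profiles with $S<0$ contribute at least $Z/(1+e)$ to $Z$. Finally, $6(1+e)<24$. ∎

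**Discussion on adaptivity.** The same Cauchy variables serve every call, although later queries depend on earlier answers. This is harmless because the law in part 3 does not involve them. The proof of Theorem 2 makes this precise.

## 6 TIME COMPLEXITY TO APPROXIMATE CCE

### 6.1 UPPER BOUND

**Theorem 2.** *There is a randomized algorithm that, given a game with $n$ profiles and at most $A$ actions per player, always returns a strong $\epsilon$-CCE and runs in expected time*
$$(n+A^3)\operatorname{polylog}(n/\epsilon).$$
*The output is supported on $O(d\log(d/\epsilon))$ profiles.*

**Corollary 1.** *For $N\ge3$ players with $A$ actions each, a strong $\epsilon$-CCE can be computed in expected time $A^N\operatorname{polylog}(A^N/\epsilon)$.*

With ordinary matrix multiplication, the term $A^3$ becomes $A^{3.5}$. So fast multiplication is needed in Corollary 1 only when $N=3$.

The logarithmic dependence on $1/\epsilon$ also absorbs errors that accumulate over many stages of play.

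**Corollary 2.** *Consider a finite-horizon Markov game with $N\ge3$ players, $A$ actions each and stage losses in $[0,1]$, given by loss and transition tables for every stage, of total size $B$. In expected time $B\operatorname{polylog}(B/\epsilon)$ one can compute a correlated Markov policy that is an $\epsilon$-CCE from every stage and state.*

### 6.2 LOWER BOUND

A query reveals the losses of all players at one profile.

**Theorem 3.** *Let $N\ge2$, let $A$ be a multiple of $8$, and let $\epsilon\le A^{-8N}$. Suppose an algorithm returns a weak or strong $\epsilon$-CCE with probability at least $2/3$ in every game with $N$ players and $A$ actions each. Then it makes $\Omega(A^N/N)$ queries in the worst case, even if its output may be an arbitrary distribution.*

At $\epsilon=A^{-8N}$, Corollary 1 and Theorem 3 agree up to a polynomial in $\log(A^N)$. Proofs for this section are in Appendix B.

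## 7 CONCLUSION

For three or more players with equally many actions, a highly accurate CCE costs little more than reading the game. The snapshot is updated one coordinate at a time, and the cutting-plane method needs very few such updates.

The result has limits. It concerns explicit tables, so it does not supersede (ZKL23) on succinct games with a much smaller $\mathrm{Cost}$. It counts arithmetic operations, and we have not analyzed bit complexity. It also does not cover correlated equilibrium. There the analogue of Lemma 1 uses stationary distributions of Markov chains, which can change greatly under small multiplicative changes of the dual vector. Extending the bound to that case, or to welfare-optimal CCE, remains open.

## A PROOF

Let $I_t$ and $f_t$ be the active set and barrier at the start of step $t$, and put $P_t=f_t(\lambda^t)$. Every insertion creates a new cut, even if its profile was used before. Line 7 ensures $\beta_k>0$, because $S_\lambda(a)\le0$ and $g_k\ne0$. The initial point has zero gradient, so every $\lambda^t$ is centered.

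### A.1 USEFUL LEMMAS

**Lemma 5.** *A centered point satisfies $\|\lambda\|_1\le2(D+|I|)$ and $\|\nabla f\|_{H^{-1}}\le0.02$. If Line 3 returns, its output is a strong $\epsilon$-CCE. Otherwise $s_k>\epsilon/2$ for all $k\in I$, and $\lambda_j\ge\epsilon/4$ for all $j$.*

*Proof.* Since $\beta_k>0$, we have $\langle g_k,\lambda\rangle/s_k\le1$. Taking the inner product of equation 1 with $\lambda$ gives $0.99\|\lambda\|_1\le D+|I|$. As $H\succeq\operatorname{diag}(\lambda_j^{-2})$, it follows that $\|\nabla f\|_{H^{-1}}\le\|\nabla f\|_\infty\|\lambda\|_1\le0.02$.

Equation 1 also gives $\sum_kg_k/s_k\le1.01\cdot\mathbf 1$. If $\sum_k1/s_k\ge2/\epsilon$, dividing by this sum proves that the output is correct. If not, then every $s_k>\epsilon/2$, and $m_j/\lambda_j\le1.01+2/\epsilon\le4/\epsilon$. ∎

**Lemma 6.** *Let $H'=\nabla^2f_{t+1}(\lambda^t)$. Line 8 ends after $O(\log(2+\|H'\|)+\log(D+|I_{t+1}|))$ iterations, and*
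$$\|\lambda^{t+1}-\lambda^t\|_{H'}\le\tfrac14,\qquad f_{t+1}(\lambda^t)-0.025\le P_{t+1}\le f_{t+1}(\lambda^t).$$

*Proof.* Let $H=\nabla^2f_t(\lambda^t)$. By equation 3, the inserted or deleted cut satisfies $\|g_k/s_k\|_{H^{-1}}\le\sqrt2/20$. Hence $H'\succeq0.995H$, and
$$\|\nabla f_{t+1}(\lambda^t)\|_{H'^{-1}}\le\frac{0.02+\sqrt2/20}{\sqrt{0.995}}\le0.1 .$$
The barrier is self-concordant. So for $\lambda$ in its domain and $\rho=\|\lambda-\lambda^t\|_{H'}$, Theorem 4.1.7 of (Nes04) gives
$$f_{t+1}(\lambda)-f_{t+1}(\lambda^t)\ge\langle\nabla f_{t+1}(\lambda^t),\lambda-\lambda^t\rangle+\rho-\log(1+\rho)\ge-0.1\rho+\frac{\rho^2}{2(1+\rho)}.$$
On the sublevel set $\{f_{t+1}\le f_{t+1}(\lambda^t)\}$ we thus have $\rho\le1/4$, and the left side is at least $-0.025$.

On the larger ellipsoid $\rho\le1/2$, every coordinate and slack is between $1/2$ and $3/2$ times its value at $\lambda^t$. Equation 3 holds term by term, so it survives the insertion or deletion. Therefore $\frac29\tilde H\preceq\nabla^2f_{t+1}\preceq8\tilde H$ on this ellipsoid.

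Line 8 is gradient descent in the norm of $\tilde H$ with step $1/8$. It stays in the sublevel set and multiplies $f_{t+1}-\min f_{t+1}$ by at most $35/36$ per iteration. The iteration count follows from $\|\nabla f_{t+1}\|_\infty^2\le16\|\tilde H\|(f_{t+1}-\min f_{t+1})$. ∎

**Lemma 7.** *At all times $|I_t|=O(dL)$. All coordinates $\lambda_j^t$, active slacks $s_k(\lambda^t)$ and initial slacks $s_k^0$ lie in $[e^{-O(L)},e^{O(L)}]$. The number of steps is $O(DL^2)$.*

*Proof.* **Number of cuts.** Consider the moment just before an insertion at which $p=|I|$ is as large as it has ever been. Number the active cuts $1,\dots,p$ from oldest to newest. With their current reference values, put
$$\mu=\frac1{4(D+p)^2},\qquad B_q=\mu\,\mathrm{Id}+\sum_{k\le q}\frac{g_kg_k^\top}{4\kappa_k^2}.$$

Look at the step in which $\kappa_q$ received its current value. Cuts $1,\dots,q-1$ were active and had already been scanned in that step. Reference values only increase, so their slacks were at most $2\kappa_k$. Together with Lemma 5, this shows that the Hessian in that step satisfied $H\succeq B_{q-1}$.

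Lines 4 and 7 and equation 3 give $\|g_q\|_{H^{-1}}^2\ge\kappa_q^2/800$. Hence
$$\frac{\det B_q}{\det B_{q-1}}=1+\frac{\|g_q\|^2_{B_{q-1}^{-1}}}{4\kappa_q^2}\ge1+\frac1{3200}.$$
At the present moment $\kappa_k\ge s_k/2>\epsilon/4$, so $\|B_p\|\le\mu+4pd/\epsilon^2$. Comparing determinants gives
$$\Big(1+\frac1{3200}\Big)^p\le\Big(1+\frac{16pd(D+p)^2}{\epsilon^2}\Big)^d,$$
which implies $p=O(dL)$.

**Ranges.** In a step that passes Line 3, Lemma 5 now bounds the coordinates on both sides and the slacks from below. So the eigenvalues of $\tilde H$ lie in $[e^{-O(L)},e^{O(L)}]$. An inserted vector has $\epsilon<\|g_k\|_2\le\sqrt d$ by Line 6, which gives the range of $s_k^0$. The upper bounds on $\beta_k$ and $s_k$ follow from the bound on $\|\lambda\|_1$. Lemma 6 extends the ranges to the final iterate.

**Number of steps.** An insertion leaves the value of the barrier at $\lambda^t$ unchanged. A deletion raises it by $\log(s_k/s_k^0)\ge\log2$. The first $t$ steps contain $(t-|I_t|)/2$ deletions, so Lemma 6 gives
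$$P_t-P_0\ge\tfrac12(t-|I_t|)\log2-0.025t\ge0.3t-|I_t|.$$
By the ranges, $|P_t|$ and $|P_0|$ are $O(DL^2)$. Hence $t=O(DL^2)$. ∎

### A.2 PROOF OF LEMMA 3

Let $\rho_j=\lambda_j^{t'}/\lambda_j^t$, and let $\sigma_k=s_k(\lambda^{t'})/s_k(\lambda^t)$ for $k\in I_t$. The oracle is called in step $t'$, so every profile in $\mathcal P$ has $S_{\lambda^{t'}}(a)>0$. Thus $\sigma_k>0$ for every $k\in I_t$, including the cuts deleted in between.

Put $C=I_t\cap I_{t'}$ and $\Delta=\langle\mathbf 1,\lambda^{t'}-\lambda^t\rangle$. At most $t'-t$ cuts belong to exactly one of $I_t$ and $I_{t'}$.

First compare values. By Lemmas 6 and 7, each step raises $P$ by at most $O(L)$. Each cut outside $C$ contributes $O(L)$ in absolute value to $P_t$ or $P_{t'}$. Expanding $P_{t'}-P_t$ therefore gives
$$\Delta-\sum_jm_j\log\rho_j-\sum_{k\in C}\log\sigma_k\le O(L)(t'-t).\tag{7}$$

Next use that $\lambda^t$ is centered. By equation 1,
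$$\langle\nabla f_t(\lambda^t),\lambda^{t'}-\lambda^t\rangle=\Delta-\sum_jm_j(\rho_j-1)-\sum_{k\in I_t}(\sigma_k-1).$$
By Lemma 5, the left side has absolute value at most
$$\frac{2(D+|I_t|)+2(D+|I_{t'}|)}{100(D+|I_t|)}\le t'-t .$$
Each deleted cut has $\sigma_k-1>-1$. Hence
$$-\Delta+\sum_jm_j(\rho_j-1)+\sum_{k\in C}(\sigma_k-1)\le2(t'-t).\tag{8}$$

Adding equations 7 and 8 gives
$$\sum_jm_j\psi(\rho_j)+\sum_{k\in C}\psi(\sigma_k)\le O(L)(t'-t).$$
Since $\psi\ge0$, the lemma follows. ∎

### A.3 PROOF OF THEOREM 1

Correctness, the support size and the number of steps follow from Lemmas 5 and 7.

**Refreshes of the snapshot.** Let $t_0<t_1<\cdots$ be the steps with oracle calls. The threshold in equation 2 is $\delta=1/(2N(2\ell+2))$, and $|x|>\delta$ implies $\psi(e^x)\ge\delta^2/3$. By Lemma 3, the coordinates that trigger equation 2 at time $q$ and level $l$ have total weight
$$O(L/\delta^2)\,(t_q-t_{q-2^l}).$$
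For fixed $l$ these time intervals are disjoint, so their lengths sum to at most $T$. Summing over the levels gives
$$\sum_jm_j\,\mathrm{ref}_j=O(N^2\ell^3LT)=\tilde O(A).$$

**Maintaining $\tilde H^{-1}$.** By Lemma 6, the vector of logarithms of coordinates and slacks moves by at most $1/3$ in Euclidean norm per step. If $2^l$ is the largest power of two dividing $t$, then at most $O(\ell^24^l)$ terms of $\tilde H$ change at time $t$.

By the Woodbury identity with $k\times k$ blocks, an update of rank $k\le d$ costs $O((d/k)^2k^{2.5})=O(d^2\sqrt k)$. There are only $O(dL)$ terms in all, so larger updates can be split into pieces of rank $d$ and cost $\tilde O(d^2\sqrt k)$. Time $t$ thus costs $\tilde O(d^22^l)$, and the total is $\tilde O(d^2T)$.

With ordinary multiplication, time $t$ costs $\tilde O(d^2\min(4^l,d))$, and the total is $\tilde O(d^{2.5}T)$.

**Remaining work.** Computing the slacks, searching $\mathcal P$, testing equation 2 and centering take time $\tilde O(A^2)$ per step. A norm test in Line 4 costs $O(d^2)$, and it either deletes a cut or at least doubles its reference value. By Lemma 7, there are $O(L)$ such tests per cut. The total is $\tilde O(A^2T)=\tilde O(A^3)$. ∎

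## B MISSING PROOFS

*Proof of Theorem 2.* Let $T$ be the step bound of Theorem 1. Run Algorithm 1 with Algorithm 2 as its oracle, taking $K$ to be a sufficiently large multiple of $\log(nT)$. Restart with fresh randomness if any of the following happens in a call:

- the probabilities in a trial sum to more than one;
- $K$ trials give no answer;
- the profile about to be returned has $S_\lambda>0$.

Every accepted answer is valid, so Theorem 1 applies to each run and any output is correct. By Theorem 1 and Lemma 4, one run takes time
$$\tilde O(n)+\tilde O(A^3)+T\cdot\tilde O(n/A+A^2)+\tilde O(n/A)\sum_jm_j\,\mathrm{ref}_j=\tilde O(n+A^3).$$

It remains to bound the probability of a restart. Define an *ideal* run, whose oracle samples directly from the law in Lemma 4(3) and returns the fixed profile when $S_\lambda\equiv0$. Its pairs $(\lambda,w)$ are determined by the earlier answers, so they are independent of the Cauchy variables $\xi$. Each call has at most $n$ estimates. By equation 5, the probability that $\xi$ is inaccurate for some call of the ideal run is at most $2nTe^{-c_0K}$.

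Now fix $\xi$ and remove the limit on the number of trials. Accuracy depends only on $(\xi,\lambda,w)$, and in an accurate call the real and ideal oracles have the same law. So the two runs can be coupled to agree up to the first inaccurate call, and the same bound holds for the real run.

The probability that some accurate call needs more than $K$ trials is at most $T(23/24)^K$. For our choice of $K$, the two bounds sum to at most $1/2$. The expected number of runs is therefore at most two. ∎

*Proof of Corollary 2.* Let $h$ be the horizon, and process the stages backward. At each state, form the game whose losses are the stage loss plus the expected continuation loss of the policy already chosen. This reads each transition entry $N$ times. The losses lie in $[0,h]$, so after rescaling, Corollary 1 with accuracy $\epsilon/h^2$ gives an $(\epsilon/h)$-CCE of this game. By backward induction, a deviating player gains at most $\epsilon/h$ per remaining stage. ∎

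*Proof of Theorem 3.* Let $\mathcal V=[A/8]\times[A]^{N-1}$ and $\nu=|\mathcal V|=A^N/8$. Two points of $\mathcal V$ are adjacent if they differ in one coordinate.

**Flows.** For $x\in\mathcal V$, let $\Lambda_x$ be the set of arrays $\phi=(\phi_1,\dots,\phi_N)$, with $\phi_i:\mathcal V\to\mathbb Z$, such that:

- each $\phi_i$ sums to zero along every line in direction $i$;
- $\sum_i\phi_i(v)=1-\nu\mathbf 1[v=x]$ for every $v$.

To a simple path $\gamma$, associate the array $e_\gamma$ that adds $1$ to $\phi_i(v)$ and $-1$ to $\phi_i(v')$ for each edge $v\to v'$ in direction $i$. If $\gamma$ leads from $x$ to $x'$, then
$$\phi\mapsto\phi+\nu e_\gamma\tag{9}$$
is a bijection from $\Lambda_x$ to $\Lambda_{x'}$. It changes $\phi$ only on $\gamma$, and it changes $\|\phi\|_1$ by at most $2\nu^2$. Summing $e_\gamma$ over one path from each point to $x$ gives an element of $\Lambda_x$ of norm at most $2\nu^2$.

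Draw a pair $(x,\phi)$ with $\phi\in\Lambda_x$, with probability proportional to $2^{-\|\phi\|_1/(2\nu^2)}$. The normalizing constant is at least $1/2$. Since $\nu\ge\max(8,N)$, the integer arrays of norm greater than $\nu^7$ have total weight at most
$$2^{-\nu^5/4}\Big(\sum_{z\in\mathbb Z}2^{-|z|/(4\nu^2)}\Big)^{N\nu}\le2^{-\nu^5/4}(13\nu^2)^{N\nu}\le0.005 .$$
So $\|\phi\|_1\le\nu^7$ with probability at least $0.99$.

**The game.** Draw $\chi^*\in[8]$ uniformly and independently. Player 1 chooses $(v_1,\chi)\in[A/8]\times[8]$, and each player $i\ge2$ chooses $v_i\in[A]$. The losses are
$$F_i(v,\chi)=\frac12+\frac{\phi_i(v)+\nu\,\mathbf 1[i=1,\ v=x,\ \chi\ne\chi^*]}{4\nu^7}.$$
They lie in $[0,1]$ when $\|\phi\|_1\le\nu^7$.

Each player can secure expected loss $1/2$ by choosing $v_i$ uniformly, with player 1 also choosing $\chi^*$. So under any distribution $\zeta$, the players' regrets sum to at least $(1-\nu\zeta(x,\chi^*))/(4\nu^7)$. Since $N\epsilon\le1/(8\nu^7)$, every weak or strong $\epsilon$-CCE satisfies
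$$\zeta(x,\chi^*)\ge\frac1{2\nu}.\tag{10}$$

**Few queries leave $x$ hidden.** By Yao's principle, consider a deterministic algorithm with $q\le\nu/(100(N+1))$ queries. On answers outside $[0,1]$, let it continue arbitrarily within this budget. Let $Q_t\subseteq\mathcal V$ be the set of points used in its first $t$ queries.

Fix any value of $Q_t$. Join two independent uniform points by changing their coordinates in order. Each of the $N+1$ points of this walk is uniform, so the walk avoids $Q_t$ with probability at least $0.99$. Hence $\mathcal V\setminus Q_t$ has a connected component $\mathcal C_t$ with at least $0.99\nu$ points. These components are nested.

Condition on the first $t$ answers and on $x\in\mathcal C_t$. The bijections in equation 9, taken along paths inside $\mathcal C_t$, preserve the answers and change weights by a factor of at most two. So every point of $\mathcal C_t$ equals $x$ with conditional probability at most $2/(0.99\nu)$. The label $\chi^*$ remains uniform and independent of $x$.

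The set $\mathcal C_{t+1}$ is determined by the first $t$ answers. Therefore
$$\Pr[x\notin\mathcal C_q]\le\mathbb E\sum_{t<q}\frac{2\,|\mathcal C_t\setminus\mathcal C_{t+1}|}{0.99\nu}\le\frac{0.02}{0.99}.$$

A given output satisfies equation 10 for at most $2\nu$ pairs. Conditional on all answers and on $x\in\mathcal C_q$, it is therefore correct with probability at most
$$2\nu\cdot\frac{2}{8\cdot0.99\nu}<0.51 .$$
On the valid games, the success probability is at most $(0.51+0.021)/0.99<2/3$. So more than $\nu/(100(N+1))=\Omega(A^N/N)$ queries are needed. ∎
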